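# An elementary bound for the fixed point error of a non-negative factorization under the random dot product model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Lee, Wang, Tang, Rosen and Priebe on the asymptotic fixed point error of a non-negative factorization of a random dot product graph. The proof bounds the norm of each factor in the fixed point formula, and it uses neither eigenvector perturbation nor concentration of the adjacency matrix. It shows, under fewer conditions, that the error stays bounded, whereas the original statement permits growth of order $\sqrt{\log n}$. Separately, we express the error through the residual of the factorization. This identity yields the fixed point characterization of exact factorizations, and shows that the error is almost surely $O(n^{-1/2})$.

## 1 Introduction

**Fixed point error of a factorization with inner dimension equal to the rank** Let $X$ be an $n\times p$ matrix of rank $r\ge 1$. Write its compact singular value decomposition as $X=U\Sigma V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $K:=U\Sigma^{-2}U^\top$. For an $n\times r$ matrix $W$ and an $r\times p$ matrix $H$, Lee, Wang, Tang, Rosen and Priebe [1] define

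$$
F(W,H):=W-X(WH)^\top KW, \tag{1}
$$

$$
G(W,H):=H^\top-X^\top(WH)(V\Sigma^{-2}V^\top)H^\top. \tag{2}
$$

Formula (2) is formula (1) for the matrix $X^\top$ and the pair $(H^\top,W^\top)$.

**Definition 1.1.** The fixed point error of $W$, as the first factor of the pair $(W,H)$, is $\varepsilon(W):=\|F(W,H)\|_F$.

The main result of [1], Theorem 3.1 there, concerns a factor $\hat W$ fitted to a random dot product graph on $n$ vertices. It asserts that $\varepsilon(\hat W)/a_n\to0$ almost surely whenever $\sqrt{\log n}/a_n\to 0$. Our observation is that, in the normalization of that theorem, every matrix on the right of (1) has bounded norm. Hence the estimate need not be compared with the true factor at all. This gives our Theorem 3.1, whose proof uses no other result of this paper.

The remaining results are supplements. Section 2 reproves the fixed point characterization [1, Theorem 2.1] from a single identity. Theorem 3.2 uses that identity to show that the error tends to zero, and that it stays bounded even without the normalization.

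Throughout, $\|\cdot\|$ is the spectral norm. We use freely that $\|BC\|_F\le\|B\|\,\|C\|_F$, and that $\|B\|\le\|B\|_F\le\sqrt k\,\|B\|$ when $B$ has $k$ columns.

**Related works** The proof in [1] expands the error in the differences between estimated and true singular vectors and singular values. It then bounds these differences by Proposition 4.5 and Theorem 4.6 of [2]. Those results assume distinct eigenvalues, and they rest on the matrix concentration inequality of [3] and the eigenvector estimates of [4]. The proof of our Theorem 3.1 dispenses with this whole chain. The fixed point error is taken up again in [5, Section 4.4 and Theorem 4.3]. We have not examined the proof given there, so our comparison is with [1]. We know of no other treatment.

In [6, Corollary 2.2], the Frobenius error of the adjacency spectral embedding is shown to have a finite almost sure limit when the eigenvalues are distinct. The order $n^{-1/2}$ in Theorem 3.2 is what that result leads one to expect, and our contribution there is a direct derivation. Its ingredients are standard. The treatment of $(I-\Pi)W$ in Theorem 2.2 is a simple case of the $\sin\Theta$ argument of [7], Lemma 3.1 is the usual net argument (cf. [8]), and the bound on a spectral truncation by twice the noise is folklore.

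## 2 Fixed Point Error and the Residual

In this section, neither non-negativity nor uniqueness of the factorization (Condition 1 of [1]) is required. Let $\Pi:=UU^\top$ be the orthogonal projection onto the column space of $X$, and let $D:=WH-X$ be the residual.

**Lemma 2.1.** *For every pair $(W,H)$,*

$$
F(W,H)=(I-\Pi)W-XD^\top KW. \tag{3}
$$

*Proof.* Substitute $WH=X+D$ in (1), and use $XX^\top K=\Pi$. □

The first consequence is the characterization of exact factorizations. Restricting it to non-negative pairs gives [1, Theorem 2.1].

**Theorem 2.1.** *We have $WH=X$ if and only if $F(W,H)=0$, $G(W,H)=0$ and $WH$ has rank $r$.*

*Proof.* Suppose that $WH=X$, so that $WH$ has rank $r$. The column space of $W$ contains that of $X$ and has dimension at most $r$, so the two coincide. Both terms in (3) therefore vanish. Transposing gives $G(W,H)=0$.

Conversely, $F(W,H)=0$ and (1) give $W=UU^\top W$. Since $W$ has rank $r$, the square matrix $U^\top W$ is invertible. Likewise, $G(W,H)=0$ gives $H=HVV^\top$. Thus $D=UCV^\top$ for some $r\times r$ matrix $C$, and (3) becomes

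$$
0=U\Sigma C^\top\Sigma^{-2}(U^\top W).
$$

Hence $C=0$. □

The second consequence is a bound in terms of the residual, which will be used for Theorem 3.2.

**Theorem 2.2.** *If $H$ has rank $r$ and $H^+:=H^\top(HH^\top)^{-1}$, then*

$$
\varepsilon(W)\le\|WH-X\|\left(\|H^+\|_F+\frac{\sigma_1}{\sigma_r^2}\,\|W\|_F\right). \tag{4}
$$

*Proof.* Since $HH^+=I$ and $(I-\Pi)X=0$, we have $(I-\Pi)W=(I-\Pi)DH^+$. Insert this in (3) and take norms, with $\|X\|=\sigma_1$ and $\|K\|=\sigma_r^{-2}$. □

## 3 Application to Random Dot Product Graphs

We now turn to the graph model of [9], in the setting of [1, Section 3].

**Definition 3.1.** Let $Y_1,Y_2,\dots$ be independent, identically distributed probability vectors in $\mathbb R^r$. Let $Y$ be the $n\times r$ matrix with rows $Y_1,\dots,Y_n$, so that $Y\mathbf 1=\mathbf 1$ and $P:=YY^\top$ has entries in $[0,1]$. A random dot product graph with these latent positions is a symmetric matrix $A\in\{0,1\}^{n\times n}$ whose entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables given $Y$.

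For $n\ge r$, let $\hat\Sigma$ be the diagonal matrix of the $r$ largest singular values of $A$, and let the columns of $\hat U$ be corresponding orthonormal left singular vectors. The adjacency spectral embedding is $\hat Y:=\hat U\hat\Sigma^{1/2}$. We consider

$$
X:=P/n,\qquad \hat W:=c_n\hat YQ,\qquad \hat H:=\hat W^\top, \tag{5}
$$

where $Q$ is any $r\times r$ orthogonal matrix, possibly depending on $A$, and $0<c_n\le n^{-1/2}$. This range includes both the factor $1/n$ displayed in [1, (18)] and the factor $n^{-1/2}$ that matches the true factor $Y/\sqrt n$. Whenever $X$ has rank $r$, we write $\varepsilon_n(\hat W)$ for the fixed point error of (5).

Three conditions are assumed in [1, Theorem 3.1]. We keep their numbering.

**Condition 2.** The law of $Y_i$ is the same for all $n$, and the eigenvalues of $\Delta:=\mathbb E[Y_i^\top Y_i]$ are positive and distinct. We denote the smallest by $\delta$.

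**Condition 3.** For some choice of $Q$, the matrix $\hat W$ in (5) minimizes $\sum_{i<j}|A_{ij}/n-(WW^\top)_{ij}|^2$ over non-negative $n\times r$ matrices $W$.

**Condition 4.** For some $\xi_0<\infty$, almost surely, $X$ has rank $r$ and $\sigma_1/\sigma_r\le\xi_0$ for all $n\ge r$.

Our results hold for every $Q$, so they apply in particular to the minimizer in Condition 3. Either of the other two conditions is enough by itself, and distinctness of the eigenvalues is never used. The next statement therefore contains [1, Theorem 3.1].

**Theorem 3.1.** *Let $\hat W$ be as in (5). Almost surely,*

*(a) under Condition 2, $\ \limsup_n\varepsilon_n(\hat W)\le\sqrt r\,(1+\delta^{-2})$;*

*(b) under Condition 4, $\ \varepsilon_n(\hat W)\le\sqrt r\,(1+r\xi_0^2)$ for all $n\ge r$.*

*In either case, almost surely,*

$$
\lim_{n\to\infty}\varepsilon_n(\hat W)/a_n=0 \tag{6}
$$

*for every sequence with $|a_n|\to\infty$, and in particular whenever $\sqrt{\log n}/a_n\to0$.*

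*Proof.* The entries of $A$ and $P$ lie in $[0,1]$, so both matrices have norm at most $n$. Thus $\sigma_1\le 1$ and $\|\hat W\|^2=c_n^2\|A\|\le1$. Taking norms in (1),

$$
\varepsilon_n(\hat W)\le\bigl(1+\|X\|\,\|\hat W\|^2\,\|K\|\bigr)\|\hat W\|_F\le\sqrt r\left(1+\frac{\sigma_1}{\sigma_r^2}\right). \tag{7}
$$

For (a), $X$ has the same non-zero eigenvalues as $Y^\top Y/n$, which tends to $\Delta$ almost surely by the strong law of large numbers. So $X$ eventually has rank $r$, and $\sigma_r\to\delta$.

For (b), $Y\mathbf 1=\mathbf 1$ gives $\sigma_1=\|Y\|^2/n\ge1/r$, whence $\sigma_1/\sigma_r^2\le\xi_0^2/\sigma_1\le r\xi_0^2$.

In both cases the error is eventually bounded, and (6) follows. □

This completes the proof of the main theorem of [1]. Note that (7) holds for every graph $A$, however it was generated. Thus (6) reflects only the normalization, and not the accuracy of $\hat W$. To show that the error is small, we do need the distribution of the edges, which enters through the following standard estimate.

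**Lemma 3.1.** *Almost surely, $\|A-P\|\le4\sqrt n+1$ for all sufficiently large $n$.*

*Proof.* Let $N$ be $A-P$ with its diagonal set to zero, so that $\|A-P\|\le\|N\|+1$. Choose a maximal set $\mathcal S$ of unit vectors in $\mathbb R^n$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around these vectors are disjoint and lie in a ball of radius $9/8$, so $|\mathcal S|\le9^n$. Each unit vector $u$ is within $1/4$ of some $x\in\mathcal S$, and then

$$
|u^\top Nu-x^\top Nx|=|(u-x)^\top N(u+x)|\le\|N\|/2.
$$

Since $N$ is symmetric, it follows that $\|N\|\le2\max_{x\in\mathcal S}|x^\top Nx|$.

Hoeffding's inequality [10] states that a sum $S$ of independent centered variables, taking values in intervals of lengths $\ell_k$, satisfies $\mathbb P(|S|\ge t)\le2\exp(-2t^2/\sum_k\ell_k^2)$ for $t>0$. Given $Y$, it applies to $x^\top Nx=\sum_{i<j}2x_ix_jN_{ij}$, with $\sum_k\ell_k^2=\sum_{i<j}4x_i^2x_j^2\le2$. Taking $t=2\sqrt n$ and summing over $\mathcal S$, we obtain

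$$
\mathbb P\bigl(\|N\|>4\sqrt n\bigr)\le2\cdot9^ne^{-4n}.
$$

The right side is summable, and the Borel–Cantelli lemma finishes the proof. □

Combining this with Theorem 2.2 gives a rate of decay.

**Theorem 3.2.** *Let $\hat W$ be as in (5) with $c_n=n^{-1/2}$, and suppose that the smallest eigenvalue $\delta$ of $\Delta$ is positive. Almost surely,*

$$
\limsup_{n\to\infty}\sqrt n\,\varepsilon_n(\hat W)\le20\sqrt r\,\delta^{-2}. \tag{8}
$$

*Proof.* Put $\eta:=\|A/n-X\|$. Almost surely, $\limsup_n\sqrt n\,\eta\le4$ by Lemma 3.1, and $\sigma_r\to\delta$ as before. Take $n$ so large that $X$ has rank $r$ and $\eta<\sigma_r/2$.

By Weyl's inequality [11, Corollary III.2.6], the $k$th largest eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference. Hence the $r$ largest eigenvalues of $A/n$ exceed $\sigma_r/2>\eta$, and all the others lie in $[-\eta,\eta]$. The former are therefore the $r$ largest singular values of $A/n$, and $\hat W\hat H=\hat U(\hat\Sigma/n)\hat U^\top$ is their part of the spectral decomposition of $A/n$. Consequently,

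$$
\|\hat W\hat H-X\|\le\|\hat W\hat H-A/n\|+\eta\le2\eta,
\qquad
\|\hat H^+\|_F^2=\operatorname{tr}\bigl((\hat\Sigma/n)^{-1}\bigr)\le\frac{2r}{\sigma_r}.
$$

Since $\|\hat W\|_F\le\sqrt r$ and $\sigma_r\le\sigma_1\le1$, Theorem 2.2 gives

$$
\varepsilon_n(\hat W)\le2\eta\sqrt r\left(\sqrt{2/\sigma_r}+\sigma_r^{-2}\right)\le5\sqrt r\,\eta\,\sigma_r^{-2}.
$$

Multiplying by $\sqrt n$ and letting $n\to\infty$ yields (8). □

Finally, replacing $(X,W,H)$ by $(nX,\sqrt n\,W,\sqrt n\,H)$ multiplies (1) by $\sqrt n$. Thus (8) also shows that the fixed point error of the unnormalized embedding $\hat YQ$, taken with respect to $P$ itself, is almost surely bounded for large $n$. So (6) holds on that scale as well.

## References

[1] N. H. Lee, I-J. Wang, R. Tang, M. Rosen, and C. E. Priebe. A rank estimation criterion using an NMF algorithm under an inner dimension condition. Preprint, June 2014.

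[2] A. Athreya, V. Lyzinski, D. J. Marchette, C. E. Priebe, D. L. Sussman, and M. Tang. A central limit theorem for scaled eigenvectors of random dot product graphs. arXiv:1305.7388, 2013.

[3] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[4] D. L. Sussman, M. Tang, and C. E. Priebe. Universally consistent latent position estimation and vertex classification for random dot product graphs. arXiv:1207.6745, 2012.

[5] N. H. Lee, C. E. Priebe, Y. Park, I-J. Wang, and M. Rosen. Techniques for clustering interaction data as a collection of graphs. arXiv:1406.6319, 2014.

[6] M. Tang, A. Athreya, D. L. Sussman, V. Lyzinski, and C. E. Priebe. A semiparametric two-sample hypothesis testing problem for random graphs. arXiv:1403.7249, 2014.

[7] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

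[8] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In Y. Eldar and G. Kutyniok, editors, *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press, 2012.

[9] S. Young and E. Scheinerman. Random dot product graph models for social networks. In *Proceedings of the 5th International Conference on Algorithms and Models for the Web-Graph*, pages 138–149, 2007.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] R. Bhatia. *Matrix Analysis*. Springer, 1997.
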